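# An Asymptotically Sharp Worst-Case Subsidy Threshold for the Global Stabilization of Heterogeneous Multiagent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multipopulation replicator dynamics in which each population has its own payoff matrix. A government sees only the total share of each action, called the output. It divides a fixed subsidy among the actions, and each part is shared equally by the agents who take that action. Morimoto, Kanazawa, and Ushio gave a sufficient condition for global stabilization under this rule. Their condition requires a unique equilibrium point with the target output, and the subsidy it asks for is unbounded over games with bounded payoffs. We remove both restrictions. Suppose that $s$ actions are subsidized, and that an agent's payoffs for two actions against the same opponent differ by at most $R$. If the subsidy per agent exceeds $R(1+\sqrt{(s-1)/2})^2$, then the Nash equilibria of the subsidized game have a common output and form a stable set that attracts every interior solution. This holds for any number and sizes of populations. For this subsidy rule, no bound below $R(s-1)/2$ has the same property. We also characterize the targets that can be reached when the subsidy is divided in proportion to the target. Every other target can be reached with a division computed from the payoffs and the population shares.

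## I. Introduction

In a large multiagent system, the agents pursue their own payoffs, and different groups of agents may value the same outcome differently. Selfish adaptation can then lead the system away from a socially desirable state. A government can counteract this with subsidies, but it usually cannot tell which group an agent belongs to. Its payments must therefore be based on the total shares of the actions, which we call the output.

Morimoto, Kanazawa, and Ushio [1] formulate this problem for multipopulation replicator dynamics. Their government divides a fixed budget among the actions in proportion to a target output. They prove global asymptotic stability under three assumptions: exactly one equilibrium point has the target output, a payoff inequality holds at all states with that output, and the subsidy exceeds the supremum of a rational function of the state. This supremum depends on all payoff matrices and population shares, and it has no bound in terms of the size of the payoffs. They leave open the cases of several equilibrium points, no equilibrium point, and unknown payoffs or shares. The same authors treat this control scheme in the journal article [2]. Its text was not available to us, so our detailed comparison is with [1].

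Other approaches use additional structure. Sandholm [3] designs prices that turn a congestion game into a potential game for social welfare. Fujishima [4] studies prices based on aggregate observations of heterogeneous agents, and proves global stability for two populations and two routes. Zino et al. [5] use an adaptive gain to control one population with two actions and partly unknown payoffs. General convergence theorems are available for potential games and stable games [6]. When the payoff matrices differ, however, the subsidized game need not belong to either class, no matter how large the subsidy is.

In this paper, we prove a global stabilization condition for the subsidy rule of [1] that depends only on the number of subsidized actions and on two bounds for payoff differences. It applies to arbitrary payoff matrices, population shares, and interior initial states, and it allows a continuum of equilibrium points. From it we obtain a necessary and sufficient condition for a target to be stabilizable by the rule of [1]. A government that knows the game can reach any other target with the same budget by changing the division. Our bound is asymptotically sharp in the worst case as the number of subsidized actions grows. For local stability under the rule of [1], we determine the worst-case threshold exactly.

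The proof in [1] uses the classical relative entropy from a fixed equilibrium point [7]. We instead compare the current state with a moving one, namely its entropy projection [8] onto the states whose output is the time average of the past outputs. The use of time averages follows Hofbauer, Sorin, and Viossat [9]. We bound the distance to the projection by cycle cancelling, a standard tool for network flows [10]; see [11] for other stability estimates for entropic couplings. The uniqueness of the equilibrium output is analogous to that for parallel links with user-specific separable costs [12].

Section II describes the model and gives the distance bound. Section III adds the subsidy and treats equilibria and local stability. Section IV contains the global results, their sharpness, and an example. The lemmas are proved in the appendices.

## II. Multipopulation replicator dynamics

We work with the model of [1] and the following notation:

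- $P=\{1,\dots,m\}$ and $S=\{1,\dots,n\}$: the populations and the actions;
- $\Delta$: the probability simplex in $\mathbf R^n$, with vertices $e_i$;
- $v^k>0$: the share of population $k$, where $\sum_k v^k=1$;
- $x=(x^k)_{k\in P}\in\Delta^m$: a state, with output $y=y(x)=\sum_k v^kx^k$;
- $C(y)=\{i\mid y_i>0\}$: the carrier of $y$;
- $A^k=(a^k_{ij})$: the payoff matrix of population $k$, and $Ay=(A^ky)_{k\in P}$;
- $\langle x,\theta\rangle=\sum_k v^k(x^k)^T\theta^k$ for $x,\theta\in(\mathbf R^n)^m$;
- $\|w\|=\sum_i|w_i|$ for $w\in\mathbf R^n$, and $\|x\|=\sum_kv^k\|x^k\|$ for $x\in(\mathbf R^n)^m$;
- $H(z,x)=\sum_{k,i}v^kz^k_i\log(z^k_i/x^k_i)\ge0$: the relative entropy, for $z\in\Delta^m$ and $x\in\operatorname{int}(\Delta^m)$.

Without control, the state obeys

$$\dot x^k_i=\{(A^ky)_i-(x^k)^TA^ky\}\,x^k_i. \tag{1}$$

We measure the payoffs by two constants, with maxima taken over all indices:

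$$R=\max\,(a^k_{il}-a^k_{jl}),\qquad L=\max\,(a^k_{il}-a^k_{jl}-a^k_{il'}+a^k_{jl'}).$$

Thus $R$ bounds the advantage of one action over another, and $L$ bounds how much this advantage depends on the opponent. We have $0\le L\le2R$. A vector $w$ with zero sum is a nonnegative combination of vectors $e_i-e_j$ with total weight $\|w\|/2$. Hence, for $x,z\in\Delta^m$ and $r,r'\in\Delta$,

$$|\langle x-z,A(r-r')\rangle|\le\tfrac L4\,\|x-z\|\,\|r-r'\|. \tag{2}$$

Distant states can have the same output, so $\|x-z\|$ is not in general controlled by $\|y(x)-y(z)\|$. We recover such control by removing superfluous exchanges between populations. Let $E\subset P\times S$. We call $z$ *$E$-reduced relative to $x$* if there is no state $z'\ne z$ that has the same output as $z$, agrees with $z$ outside $E$, and lies coordinatewise between $x$ and $z$.

**Lemma 1.** Let $C\subset S$ have $s\ge1$ elements, and let $E\subset P\times C$. If $z$ is $E$-reduced relative to $x$, then

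$$\|x-z\|\le(s-1)\|y(x)-y(z)\|+4sb,\qquad b=\sum_{(k,i)\notin E}v^k|x^k_i-z^k_i|. \tag{3}$$

The proof is in Appendix A-1. Put

$$\kappa=(s-1)L/4.$$

Under the assumptions of Lemma 1, and with $w=y(x)-y(z)$, Eqs. (2) and (3) give

$$|\langle x-z,Aw\rangle|\le\kappa\|w\|^2+sLb\|w\|. \tag{4}$$

Entropy minimization produces reduced states. Indeed,

$$H(z,x)=\sum_{k,i}v^k\{z^k_i\log(z^k_i/x^k_i)-z^k_i+x^k_i\},$$

and each summand strictly decreases as $z^k_i$ moves toward $x^k_i$. So a minimizer of $H(\cdot,x)$ among the states with a prescribed output is $E$-reduced relative to $x$. The same holds if the coordinates outside $E$ are also prescribed.

## III. The subsidized dynamics

The government chooses an average subsidy $d>0$ per agent and an *allocation* $q\in\Delta$. The agents who take action $i$ share the fraction $q_i$ of the budget equally. The rule of [1] is the case in which $q$ is the target output $y^*$. From now on, $C=C(q)$ and $s=|C|$. Define

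$$f_i(y)=\begin{cases}q_i/y_i&(i\in C),\\0&(i\notin C),\end{cases}\qquad \pi^k(y)=A^ky+df(y),$$

for outputs that are positive on $C$. Note that $y^Tf(y)=1$. The controlled system is

$$\dot x^k_i=\{\pi^k_i(y)-(x^k)^T\pi^k(y)\}\,x^k_i. \tag{5}$$

Since $0\le x^k_if_i(y)\le1/v^k$, the velocity $\dot x$ is bounded and $\dot x^k_i/x^k_i$ is bounded below. A solution starting in $\operatorname{int}(\Delta^m)$ therefore exists for all $t\ge0$ and stays in the interior. We call it an *interior solution*. Along it, for every fixed $z\in\Delta^m$,

$$\frac{\mathrm d}{\mathrm dt}\log\frac{x^k_i}{x^k_j}=\pi^k_i(y)-\pi^k_j(y), \tag{6}$$

$$\frac{\mathrm d}{\mathrm dt}H(z,x)=\langle x-z,\pi(y)\rangle. \tag{7}$$

If $y$ and $r$ are positive on $C$ and $w=y-r$, the Cauchy–Schwarz inequality gives

$$w^T\{f(y)-f(r)\}=-\sum_{i\in C}f_i(r)\frac{w_i^2}{y_i}\le-\min_{i\in C}f_i(r)\Big(\sum_{i\in C}|w_i|\Big)^2. \tag{8}$$

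As in [1], only interior initial states are considered. A compact set is *stable* if interior solutions that start sufficiently near it remain in any prescribed neighborhood of it. It is *asymptotically stable* if, in addition, the distance to it tends to zero along all interior solutions that start near it. It is *globally asymptotically stable* if it is stable and this convergence holds for every interior solution.

A state $z$ with output $r$ is a *Nash equilibrium* if $r$ is positive on $C$ and $\langle z'-z,\pi(r)\rangle\le0$ for all $z'\in\Delta^m$. Every Nash equilibrium is an equilibrium point of Eq. (5). We denote the set of Nash equilibria by $N$, and the set of best replies to $r$ by

$$E_r=\{(k,i)\mid \pi^k_i(r)=\max\nolimits_j\pi^k_j(r)\}.$$

The Nash equilibria with output $r$ are the states that have output $r$ and vanish outside $E_r$. They form a polytope $N_r$.

**Lemma 2.** Suppose that $d>R+\kappa$ and $N\ne\emptyset$. Then all points of $N$ have the same output $r$. Moreover, $E_r\subset P\times C$, and $|f_i(r)-1|\le R/d$ for all $i\in C$.

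**Lemma 3.** Suppose that $N_r\ne\emptyset$, $E_r\subset P\times C$, and $d\min_{i\in C}f_i(r)>\kappa$. Then $N_r$ is asymptotically stable. It attracts every interior solution along which

$$b(x)=\sum_{(k,i)\notin E_r}v^kx^k_i$$

is integrable over $[0,\infty)$.

The proofs are in Appendices A-2 and A-3.

## IV. Global stabilization

### A. Global stabilization condition

Define

$$d_0=\big(\sqrt\kappa+\sqrt R\big)^2\ \le\ R\Big(1+\sqrt{\tfrac{s-1}2}\Big)^2 .$$

**Theorem 1.** Let $q\in\Delta$ and $d>d_0$. Then $N$ is a nonempty polytope and is globally asymptotically stable for Eq. (5). All points of $N$ have the same output $r$, and $|r_i-q_i|\le(R/d)\,r_i$ for all $i\in S$.

*(Proof of Theorem 1)*

Put $\epsilon=R/d<1$ and fix an interior solution. Constants below may depend on this solution. For $t>0$, define

$$\bar y(t)=\frac1t\int_0^ty\,\mathrm d\tau,\qquad \bar f(t)=\frac1t\int_0^tf(y)\,\mathrm d\tau,\qquad U(t)=\int_0^t\langle x,Ay\rangle\,\mathrm d\tau,$$

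and let $B=\max_{z\in\Delta^m}H(z,x(0))<\infty$. Integrating Eq. (7), we obtain, for every $z\in\Delta^m$,

$$0\le H(z,x(t))=H(z,x(0))+U(t)-t\langle z,A\bar y\rangle-td\,\{y(z)^T\bar f-1\}. \tag{9}$$

*Step 1: Bounds on the average subsidies.* Taking $z^k=e_i$ for all $k$ in Eq. (9) gives $d(\bar f_i-1)\le R+B/t$.

By the Cauchy–Schwarz inequality, $\sum_jq_jf_j(y)\ge1$. So at each time there is a $j$ with $\bar f_j\ge1$. Integrating Eq. (6) for this $j$ and using $x^k_j\le1$, we get

$$y_i(t)\le c\,e^{dG_i(t)},\qquad G_i(t)=t\{\bar f_i(t)-1+\epsilon\},$$

where $c=\max_{k,i,j}x^k_i(0)/x^k_j(0)$. For $i\notin C$, this says that $y_i\le ce^{-(d-R)t}$. For $i\in C$, it gives $\dot G_i\ge(q_i/c)e^{-dG_i}-1$. The right side is positive when $G_i$ is sufficiently negative, so $G_i$ is bounded below. Altogether,

$$|\bar f_i-1|\le\epsilon+O(1/t)\quad(i\in C),\qquad y_i+\bar y_i=O(1/t)\quad(i\notin C). \tag{10}$$

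*Step 2: Comparison with a moving state.* Let $z(t)$ minimize $H(\cdot,x(t))$ among the states with output $\bar y(t)$. The last term of Eq. (9) is the same for all these states. Hence $z(t)$ also attains

$$\Psi(t)=\max\{t\langle z,A\bar y(t)\rangle-H(z,x(0))\mid z\in\Delta^m,\ y(z)=\bar y(t)\}.$$

For $t\ge1$ and $\delta>0$, the state

$$z_\delta=\frac1{t+\delta}\Big(tz(t)+\int_t^{t+\delta}x\,\mathrm d\tau\Big)$$

has output $\bar y(t+\delta)$. By convexity, $H(z_\delta,x(0))\le H(z(t),x(0))+B\delta/t$. We use $z_\delta$ as a candidate for $\Psi(t+\delta)$. Since $\dot{\bar y}=(y-\bar y)/t$, we obtain

$$\begin{aligned}\Psi(t+\delta)-\Psi(t)&\ge\delta\{\langle x,A\bar y\rangle+\langle z,A(y-\bar y)\rangle-B/t\}-O(\delta^2)\\&=\delta\{\langle x,Ay\rangle-\langle x-z,A(y-\bar y)\rangle-B/t\}-O(\delta^2),\end{aligned}$$

with the right side evaluated at $t$. The remainder is uniform in $t\ge1$ because $\dot x$ is bounded.

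The state $z(t)$ is $(P\times C)$-reduced relative to $x(t)$. By Eq. (10), the corresponding number $b$ is $O(1/t)$. So Eq. (4) gives

$$\langle x-z,A(y-\bar y)\rangle\le\kappa\|y-\bar y\|^2+O(1/t).$$

We insert this bound, sum over a partition of $[1,T]$, and let the mesh tend to zero. The result is

$$U(T)\le\Psi(T)+\kappa TI(T)+o(T),\qquad I(T)=\frac1T\int_0^T\|y-\bar y\|^2\,\mathrm dt.$$

Also, $\Psi(T)\le T\langle z(T),A\bar y(T)\rangle$. Substituting into Eq. (9), we find that, uniformly in $z'\in\Delta^m$,

$$\langle z'-z(T),A\bar y(T)\rangle+d\,\{y(z')^T\bar f(T)-1\}\le\kappa I(T)+o(1). \tag{11}$$

*Step 3: The fluctuation $I(T)$ tends to zero.* Let $h_i=q_i/\bar f_i$ for $i\in C$, and $h_i=0$ otherwise. For $i\in C$, $h_i(t)$ is the harmonic mean of $y_i$ over $[0,t]$. Hence $h_i\le\bar y_i$ for all $i$. Put

$$\mu(t)=\|\bar y-h\|=1-\sum_ih_i,\qquad M=\limsup_{t\to\infty}\mu(t).$$

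By Eq. (10), $M\le1-1/(1+\epsilon)\le\epsilon$, and

$$\bar y^T\bar f-1=\sum_{i\in C}\bar f_i(\bar y_i-h_i)\ge(1-\epsilon)\mu-o(1).$$

Taking $z'=z(T)$ in Eq. (11), we conclude that

$$d(1-\epsilon)M\le\kappa\limsup_{T\to\infty}I(T). \tag{12}$$

For $i\in C$ we have $th_i=t^2/\int_0^ty_i^{-1}\mathrm d\tau$, whose derivative is $2h_i-h_i^2/y_i$. Therefore

$$\frac{\mathrm d}{\mathrm dt}(t\mu)=\sum_{i\in S}\frac{(y_i-h_i)^2}{y_i}\ge\|y-h\|^2,$$

and so $T^{-1}\int_0^T\|y-h\|^2\mathrm dt\le\mu(T)$. Since $\|y-\bar y\|\le\|y-h\|+\mu$, Minkowski's inequality gives

$$\limsup_{T\to\infty}I(T)\le(\sqrt M+M)^2\le(1+\sqrt\epsilon)^2M. \tag{13}$$

The assumption $d>d_0$ implies $\kappa<d(1-\sqrt\epsilon)^2$. Thus

$$\kappa(1+\sqrt\epsilon)^2<d(1-\epsilon)^2\le d(1-\epsilon).$$

Equations (12) and (13) now force $M=0$ and $I(T)\to0$.

*Step 4: Convergence of the state.* We have $\bar y-h\to0$. By Eq. (10), $h_i\ge q_i/2$ for large $t$. Hence $\bar f-f(\bar y)\to0$.

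Let $r$ be any limit point of $\bar y$. It is positive on $C$. Choose times $T_j\to\infty$ such that $\bar y(T_j)\to r$ and $z(T_j)$ converges to some $z$, which then has output $r$. Since $r^Tf(r)=1$, the limit of Eq. (11) is

$$\langle z'-z,\pi(r)\rangle\le0\quad\text{for all }z'\in\Delta^m.$$

So $z\in N$. As $d_0\ge R+\kappa$, Lemma 2 applies. It shows that $N=N_r$ and that $r$ is the only limit point of $\bar y$. It also gives the stated bound on $|r_i-q_i|$, both sides of which vanish for $i\notin C$.

The time average of $\pi(y)$ thus tends to $\pi(r)$. If $(k,i)\notin E_r$, we integrate Eq. (6) with $(k,j)\in E_r$ and find that $x^k_i$ decays exponentially. Hence $b(x(t))$ is integrable along every interior solution. Finally, $d\min_{i\in C}f_i(r)\ge d-R>\kappa$, and Lemma 3 completes the proof. $\square$

We now apply Theorem 1 to a target output $y^*$. Let $X^\circ$ be the set of states $x$ with output $y^*$ such that

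$$x^k_i>0\ \Rightarrow\ (A^ky^*)_i\ge(A^ky^*)_j\quad\text{for all }j\in C(y^*).$$

We call $y^*$ *admissible* if $X^\circ\ne\emptyset$. Every vertex of $\Delta$ is admissible. So is the output of every Nash equilibrium of the unsubsidized game.

**Theorem 2.** Let $y^*\in\Delta$, and define $d_0$ with $s=|C(y^*)|$.

(i) For the allocation $q=y^*$, the following are equivalent:

- (a) $y^*$ is admissible;
- (b) for some $d>0$, some interior solution satisfies $y(t)\to y^*$;
- (c) $X^\circ$ is nonempty and globally asymptotically stable for every $d>d_0$.

(ii) Whether or not $y^*$ is admissible, for every $d>d_0$ there is an allocation $q$ with $C(q)=C(y^*)$ whose globally asymptotically stable set $N$ has output $y^*$. It is obtained from $A^k$, $v^k$, and $y^*$ by linear programming.

*(Proof of Theorem 2)*

(i) At the output $y^*$, the subsidy is $d$ on $C$ and zero elsewhere. If $d>R$, no action outside $C$ is a best reply, and so $N_{y^*}=X^\circ$. Hence Theorem 1 shows that (a) implies (c). Clearly (c) implies (b).

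Assume (b). If $i,j\in C$ and $(A^ky^*)_i<(A^ky^*)_j$, the right side of Eq. (6) has a negative limit, and so $x^k_i\to0$. If $i\notin C$, then $x^k_i\to0$ because $y_i\to0$. Every limit point of the solution therefore lies in $X^\circ$, which proves (a).

(ii) Write $C=C(y^*)$, and let $z$ maximize $\langle z,Ay^*\rangle$ among the states with output $y^*$. By linear programming duality, there are numbers $p_j$ $(j\in C)$ such that $z^k_i>0$ only if $i$ maximizes $(A^ky^*)_j+p_j$ over $j\in C$. Each $i\in C$ is used by some population, so $p_j-p_i\le R$ for all $i,j\in C$. After adding a constant, we may assume that $\sum_{i\in C}y^*_ip_i=0$. Then $|p_i|\le R<d$, and

$$q_i=y^*_i(1+p_i/d)\quad(i\in C),\qquad q_i=0\quad(i\notin C)$$

defines an allocation with carrier $C$. At $y^*$, it pays $d+p_i$ for action $i\in C$. Some $p_j$ is nonnegative and $d>R$, so no action outside $C$ is a best reply. Thus $z\in N$, and Theorem 1 applies. $\square$

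To use $q=y^*$, the government needs only an upper bound on $R$. For $d>d_0$, the output always converges to a point within distance $R/d$ of $y^*$. The limit equals $y^*$ exactly when $y^*$ is admissible.

### B. Sharpness of the condition

**Theorem 3.** Consider the allocation $q=y^*$.

(i) Let $y^*$ be admissible. Suppose that $d>\kappa$ and, if $s<n$, also $d>R$. Then $X^\circ$ is asymptotically stable.

(ii) Let $2\le s\le n$, $0<L\le2R$, and $0<d<\kappa$. There is a system with $s$ populations and these constants, together with an admissible target with $s$ actions, for which $X^\circ$ is a single unstable point. Moreover, from a nonempty open set of interior states, the output converges to a point other than $y^*$.

(iii) Let $1\le s<n$ and $0<d<R$. There is a system with this $R$ and $L=0$, together with an admissible target with $s$ actions, for which $X^\circ$ is unstable.

*(Proof of Theorem 3)*

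(i) Apply Lemma 3 with $r=y^*$. Here $E_r\subset P\times C$, $N_r=X^\circ$, and $f_i(r)=1$ on $C$.

(ii) For small $\eta>0$, let $y^*_1=1/2$, $y^*_i=\eta$ for $1<i<s$, and $y^*_s=1/2-(s-2)\eta$. The other coordinates are zero. Put

$$\lambda=\sum_i i\,y^*_i,\qquad g_i=y^*_i(\lambda-i),\qquad \zeta_k=\sum_{i\le k}g_i.$$

The numbers $g_1,\dots,g_s$ sum to zero and change sign once, from positive to negative. Hence $\zeta_k>0$ for $1\le k<s$. As $\eta\to0$, $Lg_1\to\kappa$. We fix $\eta$ such that $Lg_1>d$.

For $k<s$, define $A^k$ by

$$(A^ky)_k=\tfrac L2\,y_1,\qquad (A^ky)_{k+1}=\tfrac L2\sum_{j\ne1}y_j,$$

with all other rows zero. In $A^s$, all entries of row $s$ equal $R$ and the other rows are zero. These matrices have the prescribed constants. Let $v^k=y^*_k+\alpha g_k$ with $\alpha>0$ small.

At $y^*$, the best replies of population $k<s$ are $k$ and $k+1$, and that of population $s$ is $s$. Exactly one state $x^*$ uses only these actions and has output $y^*$. It is given by $v^kx^{k*}_{k+1}=\alpha\zeta_k$ for $k<s$. Thus $X^\circ=\{x^*\}$. With $w=y-y^*$, we have, for $k<s$,

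$$\pi^k_k(y)-\pi^k_{k+1}(y)=Lw_1-d\frac{w_k}{y^*_k}+d\frac{w_{k+1}}{y^*_{k+1}}+O(\|w\|^2). \tag{14}$$

At $w=g$, the linear part equals $Lg_1-d>0$.

The states that use only the best replies above form an invariant face. On it, take the coordinates $\xi_k=v^k(x^k_k-x^{k*}_k)$ for $k<s$. Then $w_i=\xi_i-\xi_{i-1}$, where $\xi_0=\xi_s=0$, and

$$\dot\xi_k=v^kx^k_kx^k_{k+1}(\pi^k_k-\pi^k_{k+1}).$$

By Eq. (14), the Jacobian $J$ at $x^*$ has nonnegative off-diagonal entries, and $J\zeta$ is a positive vector. By the Perron–Frobenius theorem, $J$ has a positive eigenvalue. So $x^*$ is unstable on the face. By continuous dependence on the initial state, it is also unstable for interior solutions.

The pure state with $x^k=e_k$ for all $k$ has output $y^*+\alpha g$. By Eq. (14), it is a strict Nash equilibrium for small $\alpha$. The eigenvalues of the linearization there are the negative numbers $\pi^k_i-\pi^k_k$ $(i\ne k)$. This state therefore attracts a neighborhood of itself.

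(iii) In every $A^k$, let all entries of row $n$ equal $R$, and let the other rows be zero. Every target with $y^*_n=0$ is admissible. In a small neighborhood of such a target, $\pi^k_n-\pi^k_i\ge(R-d)/2$ for all $k$ and all $i\in C$. If the output of an interior solution stayed there, Eq. (6) would give $y_i\to0$ for $i\in C$, a contradiction. $\square$

Consider all systems whose constants are at most $R$ and $L$, where $L\le2R$, and all admissible targets with $s$ actions. By Theorem 3, the worst-case threshold for local stability is exactly $\kappa$ if $s=n$, and $\max\{\kappa,R\}$ if $s<n$. The worst-case threshold for global stability lies between this value and $d_0$. It equals $R$ for $s=1<n$. For fixed $R$ and $L>0$, it is $\{1+O(s^{-1/2})\}(s-1)L/4$ as $s\to\infty$.

### C. Comparison and example

Let $q=y^*$, and let $X^*\supset X^\circ$ be the set of equilibrium points of Eq. (1) with output $y^*$. For $x^*\in X^*$, put

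$$F_1(x)=\langle x^*-x,Ay\rangle,\qquad F_2(x)=\sum_{i\in C}(y^*_i-y_i)\frac{y^*_i}{y_i}.$$

Theorem 1 of [1] assumes that $X^*=\{x^*\}$, that $F_1\ge0$ whenever $y=y^*$, and that $d>\max\{0,\sup_{y\ne y^*}(-F_1/F_2)\}$.

These assumptions imply $F_1+dF_2\ge0$. Let $z$ be any state that uses only actions in $C$. At $x=x^*+\alpha(z-x^*)$, we have $F_1=\alpha\langle x^*-z,Ay^*\rangle+O(\alpha^2)$ and $F_2=O(\alpha^2)$. Letting $\alpha\downarrow0$ gives $X^\circ=\{x^*\}$. So Theorem 2 covers every target covered by [1] and stabilizes the same point.

For a particular game, the bound of [1] can be smaller than the uniform bound $d_0$, as it is in the numerical example of [1]. It can also be arbitrarily larger. Let $m=n=2$, $(v^1,v^2)=(1/3,2/3)$, $y^*=(1/3,2/3)^T$, and

$$A^1=\begin{bmatrix}\beta&\beta\\0&0\end{bmatrix},\qquad A^2=\begin{bmatrix}\frac23-\beta&-\frac13-\beta\\0&0\end{bmatrix},\qquad 0\le\beta\le\tfrac1{12}.$$

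Then $R\le2/3$ and $L=1$, so $d_0<1.74$. We describe a state by $(x^1_1,x^2_1)$ and put $w_1=y_1-1/3$. Note that $F_2=w_1^2/(y_1y_2)$.

First, let $\beta>0$. Then $X^*=X^\circ=\{(1,0)\}$. At the state $(12\beta,1/2)$, we have $F_1\le-2\beta/3$ and $F_2\le72\beta^2$. The condition of [1] therefore requires $d>1/(108\beta)$, which diverges as $\beta\to0$. By Theorem 2, $d=1.74$ suffices for every such $\beta$.

Next, let $\beta=0$. Then $X^*=X^\circ$ is the segment from $(1,0)$ to $(0,1/2)$. For any $x^*$ on it, $F_1=\frac23(x^{2*}_1-x^2_1)w_1$, and hence $\sup(-F_1/F_2)=\infty$. So the function $H(x^*,\cdot)$ used in [1], whose derivative is $-F_1-dF_2$, is not a Lyapunov function for any $x^*$ and any $d$. By Theorem 2, the segment is globally asymptotically stable for $d=1.74$.

## V. Conclusion

We showed that a subsidy above $(\sqrt\kappa+\sqrt R)^2$ per agent makes the Nash equilibria of the subsidized game a globally asymptotically stable set with a single output. The bound does not depend on the number or sizes of the populations, and it is asymptotically sharp in the worst case for this subsidy rule. The rule of [1] stabilizes exactly the admissible targets, and a suitable allocation stabilizes any target.

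The following questions remain open:

- whether the worst-case global threshold equals the local one for every $s\ge2$;
- whether every interior solution converges to a single point when $N$ is a continuum; and
- how to reach a non-admissible target exactly without knowing the payoffs and the shares.

## Appendix A-1: Proof of Lemma 1

Let $\delta^k_i=z^k_i-x^k_i$ for $(k,i)\in E$, and $\delta^k_i=0$ otherwise. Form a directed graph on $C$ with an arc $i\to j$ whenever $\delta^k_i>0>\delta^k_j$ for some $k$.

Suppose that this graph has a directed cycle. For each arc $i\to j$ of the cycle, choose such a $k$ and move the amount $\eta/v^k$ from $z^k_i$ to $z^k_j$. For small $\eta>0$, this gives a state with the same output as $z$. Only coordinates in $E$ change, and each of them moves toward $x$. This contradicts the assumption that $z$ is reduced.

We can therefore label $C=\{1,\dots,s\}$ so that all arcs go from smaller to larger labels. For each $k$, the positive entries of $\delta^k$ then precede the negative ones. The partial sums $\sigma^k_j=\sum_{i\le j}\delta^k_i$ are thus first nondecreasing and then nonincreasing in $j$.

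Put $b_k=\sum_{i:(k,i)\notin E}|z^k_i-x^k_i|$. We have $\sigma^k_0=0$. Since $z^k-x^k$ has zero sum, $|\sigma^k_s|\le b_k$. Hence $\sigma^k_j\ge-b_k$ for all $j$, and

$$\max_{0\le j\le s}\sigma^k_j\le b_k+\sum_{j=1}^{s-1}(\sigma^k_j+b_k).$$

It follows that

$$\|z^k-x^k\|=2\max_j\sigma^k_j-\sigma^k_s+b_k\le2\sum_{j=1}^{s-1}\sigma^k_j+(2s+2)b_k.$$

Any partial sum of $y(z)-y(x)$ is at most half of its norm. So $\sum_kv^k\sigma^k_j\le\frac12\|y(z)-y(x)\|+b$ for each $j$. Multiplying the last display by $v^k$ and summing over $k$ gives Eq. (3). $\square$

## Appendix A-2: Proof of Lemma 2

Put $\epsilon=R/d<1$, and let $r$ be the output of a Nash equilibrium. Since $r^Tf(r)=1$, we have $\max_jf_j(r)\ge1$. If $(k,i)\in E_r$, then

$$f_i(r)\ge\max_jf_j(r)-\epsilon\ge1-\epsilon>0.$$

Hence $E_r\subset P\times C$ and $C(r)=C$. Each $i\in C$ is used by some population, so the displayed inequality holds for all $i\in C$. Since $\min_{i\in C}f_i(r)\le1$, it also gives $\max_jf_j(r)\le1+\epsilon$.

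Let $x,x'\in N$ have outputs $r,r'$. Among the states with output $r'$ that lie coordinatewise between $x$ and $x'$, choose $z$ to minimize $\|z-x\|$. Then $z$ is $(P\times C)$-reduced relative to $x$, with $b=0$. The vector $x'+x-z$ is also a state. The Nash conditions at $x$ and $x'$ give $\langle z-x,\pi(r)\rangle\le0$ and $\langle x-z,\pi(r')\rangle\le0$. By Eqs. (4) and (8),

$$0\le\langle z-x,\pi(r')-\pi(r)\rangle\le\{\kappa-(d-R)\}\|r'-r\|^2.$$

Therefore $r'=r$. $\square$

## Appendix A-3: Proof of Lemma 3

Define $V(x)=\min_{z\in N_r}H(z,x)$, which is locally Lipschitz on $\operatorname{int}(\Delta^m)$. Consider an interior solution. Let $z$ be a minimizer at the current time, and put $w=y-r$ and $\phi=\min_{i\in C}f_i(r)$. By Eq. (7), for almost every $t$,

$$\dot V\le\langle x-z,\pi(r)\rangle+\langle x-z,Aw\rangle+d\,w^T\{f(y)-f(r)\}.$$

Choose $\gamma>0$ such that $\pi^k_i(r)\le\max_j\pi^k_j(r)-\gamma$ for all $(k,i)\notin E_r$. The first term is then at most $-\gamma b(x)$. The state $z$ is $E_r$-reduced relative to $x$, so Eq. (4) bounds the second term, with $b=b(x)$. Since $\sum_{i\notin C}|w_i|\le b$, Eq. (8) bounds the third term by $-d\phi(\|w\|^2-2b\|w\|)$. Thus

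$$\dot V\le-\gamma b-(d\phi-\kappa)\|w\|^2+(sL+2d\phi)\,b\,\|w\|. \tag{15}$$

Suppose that $b$ is integrable. Since $V\ge0$ and $\|w\|\le2$, Eq. (15) shows that $\|w\|^2$ is integrable too. Both functions are Lipschitz in $t$, so both tend to zero. Every limit point of the solution therefore lies in $N_r$.

It remains to prove asymptotic stability. By Pinsker's and Jensen's inequalities,

$$V(x)\ge\tfrac12\operatorname{dist}(x,N_r)^2\ge\tfrac12\|w\|^2.$$

Conversely, $V(x)\to0$ as $\operatorname{dist}(x,N_r)\to0$, because $N_r$ is compact and $H(z,x)\to0$ as $x\to z$. When $V$ is sufficiently small, $(sL+2d\phi)\|w\|\le\gamma/2$, and Eq. (15) gives $\dot V\le-\gamma b/2$. All sufficiently small sublevel sets of $V$ are therefore forward invariant, which proves stability. Along solutions in these sets $b$ is integrable, so they converge to $N_r$. $\square$
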